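# Sharp Basins of Attraction and Large-Hop Initialization for Non-Convex STFT Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent for recovering a signal of length $N$ from the magnitude of its short-time Fourier transform (STFT), with window length $W$ and hop $L$. For signals with entries $\pm1$, a rectangular window and $L=1$, Bendory, Eldar and Boumal proved geometric convergence in a ball of radius $1/(8W^2)$. We enlarge this basin to the open ball of radius $1$, for every window and hop whose shifts cover the signal, and remove $N$ from the rate. The radius is optimal in this generality, and optimal up to an absolute constant in their setting. We then treat complex signals and $L>1$. For a rectangular window with $44L\le W\le (N+1)/2$ and $L\mid N$, almost every signal is the top eigenvector of an explicit matrix built from the data by least squares. For random signals with $W/L\gtrsim\log^3N$, this initialization tolerates noise of inverse polynomial size and lies in a basin of attraction of gradient descent.

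## I. Introduction

In ptychography, ultrafast optics and speech processing, one records the Fourier intensities of overlapping pieces of a signal and must restore the lost phases. For a signal $x\in\mathbb C^N$, a window $g\in\mathbb R^N$ and a hop $L$, the data are the squared magnitudes of

$$X[m,k]=\sum_{n=0}^{N-1}x[n]\,g[n-mL]\,e^{-2\pi ikn/N},\qquad 0\le m<\lceil N/L\rceil,\quad 0\le k<N .$$

When $L=1$ and the window is suitable, a band of $xx^*$ can be found by linear inversion. The signal then follows from an eigenvector computation [1], [2]. When $L>1$, the linear system is underdetermined. Almost every signal is still identifiable [3], [4], but the efficient methods with guarantees known to us need an extra resource. They use known samples of the signal [3], [5], a bandlimited signal or window [6], several designed masks [7], or independent random masks [8]–[10]. General results on gradient methods in ptychography concern convergence to stationary points [11], [12].

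The closest work is that of Bendory, Eldar and Boumal [1], who minimize the empirical risk (ER) by thresholded gradient descent. Their Theorem VI.2 concerns real signals of constant modulus, a rectangular window and $L=1$. With the entries scaled to $\pm1$, it gives a basin of radius $1/(8W^2)$ and a contraction factor of at best $1-1/(256N^3W^2)$. Their Corollary VI.3 places their initialization in this basin when $2W-1\ge N$. They ask for the true size of the basin and for an analysis of $L>1$. We know of no later improvement of their basin. For $L=1$, the restriction to long windows in the corollary is easily removed, because a constant-modulus signal is exactly the top eigenvector of the band of $xx^*$ (see [2]). We do not claim this observation as new.

This paper addresses both questions. For sign signals we prove that the basin has radius $1$, and we construct fixed points that show this to be sharp. For rectangular windows we give an initialization that allows hops proportional to $W$ and needs no known samples. We also establish a basin for complex signals with no modulus constraint, and show that the initialization falls inside it.

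Several ingredients come from earlier work. The first theorem follows the regularity-condition scheme of [8]. It uses the observation from [1] that thresholding fixes the sign of the residual at lag zero; see [13] for a related use of a box constraint. The initialization rests on the fact that differences of consecutive frames are outputs of a multichannel convolution. We invert this convolution by intersecting subspaces, an idea from blind equalization [14], [15]. Local estimates are joined through the spectral gap of a cycle, as in [2]. The complex basin is obtained from a gradient inequality of Polyak's type [16].

Section II sets up the problem and Section III describes the algorithms. The results are stated in Section IV and proved in Section V and the Appendix. Section VI discusses what remains open.

Signal indices are taken modulo $N$, and intervals consist of integers. The restriction of $u$ to $\Omega$ is $u_\Omega$, and $\odot$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Gradients refer to the real inner product $\langle u,v\rangle=\Re\, u^*v$.

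## II. Problem Formulation

The data do not change under a global phase, so errors are measured by

$$d(z,x)=\min_{\theta\in\mathbb R}\|z-e^{i\theta}x\|.$$

Put $g_m[n]=g[n-mL]$ and $u^{(m)}=g_m\odot u$. Let $A(u)[\ell]=\sum_nu[n]\overline{u[n+\ell]}$ be the cyclic autocorrelation. As in [1], we transform the data in the frequency variable:

$$\mathcal Y(x)[m,\ell]:=\frac1N\sum_k|X[m,k]|^2e^{-2\pi ik\ell/N}=A(x^{(m)})[\ell].$$

We observe $Y=\mathcal Y(x)+E$, where the noise $E$ is arbitrary. For a candidate $z$, we write $r=r(z)=\mathcal Y(z)-\mathcal Y(x)$. The rows of $r$ and $E$ are denoted by $r_m$ and $E_m$.

The map $A$ is quadratic and phase invariant, so its real derivative satisfies

$$A'(z)(z-x)=A(z)-A(x)+A(z-x),\qquad A'(z)(iz)=0. \tag{II.1}$$

Young's inequality gives

$$\|A(v)\|\le\|v\|_1\|v\|,\qquad \|A'(z)v\|\le2\|z\|_1\|v\|. \tag{II.2}$$

The *rectangular window* is the indicator of $[0,W)$. In this case $g_m$ is the indicator of $I_m=[mL,mL+W)$.

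**Lemma II.1.** Let the window be rectangular, with $L\mid N$ and $N\ge2W-1$. For $0\le\ell<W$,

$$\mathcal Y(x)[m,\ell]-\mathcal Y(x)[m+1,\ell]=\sum_{n=mL}^{mL+L-1}\Big(x[n]\,\overline{x[n+\ell]}-x[n+W-\ell]\,\overline{x[n+W]}\Big).$$

*Proof:* Since $N\ge2W-1$, the entry $\mathcal Y(x)[m,\ell]$ is the sum of $x[n]\overline{x[n+\ell]}$ over $mL\le n<mL+W-\ell$. Replacing $m$ by $m+1$ moves both limits of summation by $L$. ∎

## III. Non-Convex Algorithms

### A. Empirical Risk Minimization

Up to a constant factor, the ER loss of [1] is

$$f(z)=\tfrac12\|\mathcal Y(z)-Y\|^2 .$$

*Gradient descent* is the iteration $x_{k+1}=x_k-\mu\nabla f(x_k)$ on $\mathbb C^N$. *Thresholded gradient descent*, the method analyzed in [1], takes this step on $\mathbb R^N$ and then clips every entry to $[-1,1]$.

The signals in [1] have entries $\pm N^{-1/2}$. To pass to that normalization, divide our distances by $\sqrt N$ and multiply our step sizes by $N$.

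### B. Initialization

Here the window is rectangular. We fix an integer $K\ge4$ and assume

$$L\mid N,\qquad T:=2KL,\qquad 5T+4L\le W\le (N+1)/2. \tag{III.1}$$

For $K=4$, the lower bound reads $W\ge44L$. Set $R=T+L$, $J=[T/2,W-T/2)$ and $J_b=bL+J$ for $b\in\mathbb Z_{N/L}$. We identify $\mathbb C^{J_b}$ with $\mathbb C^J$. Define four intervals of length $T$:

$$P_+=[0,T),\qquad P'_+=[1,T],\qquad P_-=P'_-=[2-R,\,1-L].$$

The matrix $M_b^\pm(Y)$ has rows indexed by $n\in J$. Its $KT$ columns are indexed by the pairs $(p,p')\in P_\pm\times P'_\pm$ with $2L\mid p+p'$. Its entries are

$$\overline{Y[b+m,n+t]}-\overline{Y[b+m+1,n+t]},\qquad m=\frac{p+p'}{2L},\quad t=\frac{p-p'}2 .$$

Since $|t|\le T/2$, all these lags lie in $[0,W)$.

To see the structure of this matrix, let $S_0(x)$ be the matrix with columns

$$s_a=(x[n+a])_{n\in J},\qquad s'_a=\big(\overline{x[W-n+a]}\big)_{n\in J},\qquad |a|<R.$$

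By Lemma II.1, column $(p,p')$ of $M_0^\pm(\mathcal Y(x))$ equals

$$\sum_{j=0}^{L-1}\Big(\overline{x[mL+j]}\;s_{p+j}-x[mL+W+j]\;s'_{p'+j}\Big). \tag{III.2}$$

Let $S_0^\pm(x)$ consist of the columns $s_a$ with $a\in P_\pm+[0,L)$ and $s'_a$ with $a\in P'_\pm+[0,L)$. Let $B_0^\pm(x)$ be the matrix of coefficients in (III.2). For general $b$, define $S_b$, $S_b^\pm$ and $B_b^\pm$ by replacing $x$ with $x[\,\cdot+bL]$. Then

$$M_b^\pm(\mathcal Y(x))=S_b^\pm(x)\,B_b^\pm(x). \tag{III.3}$$

The intervals were chosen so that $S_b^+$ and $S_b^-$ share exactly one column, $s_0=x_{J_b}$. If $S_b$ is injective and $B_b^\pm$ are surjective, the ranges of the two data matrices therefore meet in the line spanned by $x_{J_b}$. The following algorithm finds all these lines at once.

> **Algorithm 1: Least-squares initialization for $L\ge1$**
>
> **Input:** $Y$, the integer $K$, and a bound $\varepsilon\ge\max_m\|E_m\|$.
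> **Output:** an estimate $x_0$ of $x$.
>
> 1. Put $\lambda=2\varepsilon\sqrt{KT}$. For each $M=M_b^\pm(Y)$, compute $\Pi_b^\pm=M(M^*M+\lambda^2I)^\dagger M^*$, where $\dagger$ is the pseudo-inverse.
> 2. Form the $N\times N$ matrix $X_0$ by summing, over $b$, the blocks $\Pi_b^++\Pi_b^--2I$ placed on $J_b\times J_b$.
> 3. Return an eigenvector $x_0$ for the largest eigenvalue of $X_0$, scaled so that $\sum_m\|x_0^{(m)}\|^2=\max\{0,\Re\sum_mY[m,0]\}$.

The next definition makes the rank conditions quantitative.

**Definition III.1.** Assume (III.1) and let $\kappa\ge1$. A signal $x$ is *$\kappa$-regular* if the following hold for all $b$ and both signs:

- (a) $B_b^\pm (B_b^{\pm})^*\succeq\kappa^{-2}K\,I$;
- (b) $\kappa^{-2}W\,I\preceq S_b^*S_b\preceq\kappa^2W\,I$;
- (c) $\kappa^{-2}W\le\|x_\Omega\|^2\le\kappa^2W$ for every interval $\Omega$ with $W/4\le|\Omega|\le W$.

## IV. Theory

We begin with sign signals. For an arbitrary window and hop, put

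$$\alpha=\min_n\sum_mg_m[n]^4,\qquad \beta=4\|g\|_1^2\,\max_n\sum_mg_m[n]^2 .$$

The condition $\alpha>0$ says only that every sample is seen by some window.

**Theorem IV.1.** Let $x\in\{\pm1\}^N$, $\alpha>0$ and $0<\rho<1$. Suppose that $x_0\in[-1,1]^N$, $d(x_0,x)\le\rho$ and $\|E\|\le\rho(1-\rho)\sqrt\alpha/8$. Then thresholded gradient descent with $0<\mu\le(1-\rho)/\beta$ satisfies

$$d^2(x_k,x)\le\Big(1-\tfrac34(1-\rho)\alpha\mu\Big)^kd^2(x_0,x)+\frac{50\|E\|^2}{(1-\rho)^2\alpha}.$$

*Proof:* See Section V-A.

For a rectangular window and $L=1$, we have $\alpha=W$ and $\beta=4W^3$. Taking $\rho=1/8$ already implies [1, Theorem VI.2]. Taking $\rho=1/2$ gives the contraction factor $1-3/(64W^2)$. Thus the radius grows by a factor of order $W^2$, and the bound on the number of iterations falls by a factor of order $N^3$.

The next result shows that the radius cannot be improved.

**Theorem IV.2.** Let the window be rectangular and $E=0$.

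1. If $L=W$ is odd and divides $N$, there are $x\in\{\pm1\}^N$ and a fixed point $z$ of thresholded gradient descent with $d(z,x)=1$.
2. If $L=1$ and $10^4\le W\le(N+1)/2$, there are $x\in\{\pm1\}^N$ and a local minimizer $z$ of $f$ on $[-1,1]^N$ with $0<d(z,x)\le300$.

In both cases, $z$ is a fixed point for every step size.

*Proof:* See Section V-B.

We now drop the modulus constraint and work under (III.1). In the next two theorems, $c$ and $C$ are positive constants that depend only on $\kappa$.

**Theorem IV.3.** If $x\in\mathbb C^N$ is $\kappa$-regular, the output of Algorithm 1 satisfies

$$d(x_0,x)\le C\,(N/W)^{3/2}\sqrt T\,\varepsilon .$$

*Proof:* See Section V-C.

**Theorem IV.4.** Let $x\in\mathbb C^N$ be $\kappa$-regular. Suppose that

$$d(x_0,x)\le\frac{c}{TW^{3/2}},\qquad\|E\|\le\frac c{T\sqrt L},\qquad \mu=\frac{\mu_0L}{W^3}\ \text{ with }\ 0<\mu_0\le c.$$

Then gradient descent satisfies

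$$d(x_k,x)\le CN\sqrt T\left[\Big(1-\frac{c\mu_0}{N^2T}\Big)^kd(x_0,x)+\sqrt{\frac{L}{W^3}}\,\|E\|\right]. \tag{IV.1}$$

*Proof:* See Section V-D.

For given $\kappa$ and $K$, the radius in Theorem IV.4 does not involve $N$. The hypothesis of regularity holds for most signals.

**Proposition IV.5.** Assume (III.1).

1. Almost every $x\in\mathbb C^N$, and almost every $x\in\mathbb R^N$, is $\kappa$-regular for some finite $\kappa$.
2. Let the entries of $x$ be i.i.d., real or complex, with mean zero and variance one, and either bounded or Gaussian. There is $C_0$, depending only on their law, such that $x$ is $3$-regular with probability at least $1-N^{-10}$ whenever $K\ge C_0\log(eL)\log N$ and $W\ge C_0T\log N$.

*Proof:* See Appendix B.

Combining these statements gives recovery guarantees that start from the data alone.

**Corollary IV.6.** Let the window be rectangular, with $L\mid N$ and $W\le(N+1)/2$.

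1. If $W\ge44L$ and $E=0$, then Algorithm 1 with $K=4$ and $\varepsilon=0$ recovers almost every signal exactly, up to a global phase.
2. Let $x$ be random as in Proposition IV.5, and let $W\ge CL\log(eL)\log^2N$. Take $K=\lceil C_0\log(eL)\log N\rceil$ and $\mu$ as in Theorem IV.4. With probability at least $1-N^{-10}$, gradient descent initialized by Algorithm 1 satisfies (IV.1) for all noise with $\max_m\|E_m\|\le\varepsilon\le c(NT)^{-3/2}$.
3. If the entries in part 2 are random signs, it suffices that $\varepsilon\le c(W/N)^{3/2}T^{-1/2}$. Run Algorithm 1 on $\Re Y$, choose a real eigenvector, and clip the output to $[-1,1]^N$. Then thresholded gradient descent with $\mu=1/(2\beta)$ satisfies
$$d^2(x_k,x)\le\Big(1-\frac1{25W^2}\Big)^kd^2(x_0,x)+\frac{210L}{W}\|E\|^2 .$$

Here $c$ and $C$ depend only on the law of the entries.

*Proof:* See Section V-E.

Each frame is determined by $2W-1$ of its intensities. For $W=44L$, part 1 therefore uses fewer than $88N$ measurements. In parts 2 and 3, the gradient stage makes the final error bound depend on the actual noise rather than on the assumed level $\varepsilon$. In part 3 it also removes $N$ from the noise amplification.

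## V. Proofs

### A. Proof of Theorem IV.1

After changing the sign of $x$, we may assume that $d(x_0,x)=\|x_0-x\|$. Let $z\in[-1,1]^N$ be such that $h=z-x$ has norm at most $\rho$. Put $e_n=|h[n]|$, so that $z[n]=x[n](1-e_n)$ and $e_n<1$. With $w_m=\sum_ng_m[n]^2e_n$, the lag-zero residual gives

$$\|r_m\|\ge|r_m[0]|=\sum_ng_m[n]^2(2e_n-e_n^2)\ge w_m .$$

All terms of $w_m$ are non-negative, so

$$\|r\|^2\ge\sum_mw_m^2\ge\alpha\|h\|^2. \tag{V.1}$$

The same numbers $w_m$ control the quadratic term $q=\mathcal Y(h)$. The inequality $2|g_m[n]g_m[n+\ell]|\le g_m[n]^2+g_m[n+\ell]^2$ yields

$$|q_m[\ell]|\le\tfrac12\sum_ng_m[n]^2e_n\,(e_{n+\ell}+e_{n-\ell}).$$

Minkowski's inequality in the variable $\ell$ now gives $\|q_m\|\le w_m\|h\|\le\rho\|r_m\|$. Put $\delta=1-\rho$. By (II.1),

$$\langle\nabla f(z),h\rangle=\langle r-E,\,r+q\rangle\ge\delta\|r\|^2-2\|E\|\|r\|.$$

By (II.2), $\|\mathcal Y'(z)v\|^2\le\beta\|v\|^2$ for all $v$. Hence $\|\nabla f(z)\|^2\le\beta(\|r\|+\|E\|)^2$.

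Clipping does not increase the distance to $x$. Since $\mu\beta\le\delta$, the next iterate $z^+$ obeys

$$\begin{aligned}\|z^+-x\|^2&\le\|h\|^2-\mu\delta\|r\|^2+6\mu\|E\|\|r\|+\mu\|E\|^2\\&\le\|h\|^2-\tfrac34\mu\delta\|r\|^2+37\mu\|E\|^2/\delta .\end{aligned}$$

Let $\tau=\frac34\delta\alpha\mu$, which is less than $1$ because $\alpha\le\beta$. By (V.1),

$$\|z^+-x\|^2\le(1-\tau)\|h\|^2+\tau\,\frac{50\|E\|^2}{\delta^2\alpha}.$$

The assumption on $E$ makes the right side at most $\rho^2$. The estimate can therefore be iterated, which proves the theorem. ∎

### B. Proof of Theorem IV.2

*Part 1.* Let $a=(W-1)/2$, and choose $x$ with $x[a+j]=-x[a-j]$ for $1\le j\le a$. Obtain $z$ from $x$ by setting entry $a$ to zero, so that $d(z,x)=1$.

The vector $z^{(0)}$ is odd about $a$, so the cross terms in $A(x^{(0)})-A(z^{(0)})$ cancel. Thus $r[0,0]=-1$, and all other entries of $r$ vanish. It follows that $\nabla f(z)=-2z^{(0)}$. Clipping $z+2\mu z^{(0)}$ returns $z$.

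*Part 2.* Let $\nu=33^2$ and $\Omega=[0,2\nu)$. Let $x$ equal $-1$ at the even points of $\Omega$ and $1$ elsewhere, and put $y[n]=x[n-1]$. We show that no connected set of small loss joins $y$ to $\pm x$.

Row $m$ of $\mathcal Y(y)$ is row $m-1$ of $\mathcal Y(x)$. By Lemma II.1, for each lag $|\ell|<W$, the entry $r(y)[m,\ell]$ is a difference of two products involving four samples of $x$. It has modulus at most $2$ and is non-zero for at most $4\nu$ values of $m$. Hence $\|r(y)\|^2<32\nu W$.

Let $\mathcal C$ be the connected component of $y$ in the compact set

$$\{u\in[-1,1]^N:\ \|r(u)\|^2\le32\nu W\},$$

and let $z$ minimize $f$ on $\mathcal C$. The defining inequality is strict at $z$, so $\mathcal C$ contains a neighborhood of $z$ in the cube. Thus $z$ is a local minimizer on the cube, and hence a fixed point of the projected gradient step. It remains to show that $\mathcal C$ lies within distance $300$ of $x$ and excludes $\pm x$.

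For $u\in\mathcal C$, let $t_m(u)=\sum_{n\in I_m}u[n]$. Summing over all lags gives

$$|t_m(u)^2-t_m(x)^2|\le\sqrt{2W}\,\|r_m\|\le8W\sqrt\nu .$$

Since $t_m(x)\ge3W/4$, the function $t_m$ has no zero on $\mathcal C$. It is positive at $y$, and so on all of $\mathcal C$. In particular, $-x\notin\mathcal C$.

If $I_m$ misses $\Omega$, then $t_m(x)=W$, and

$$\sum_{n\in I_m}|u[n]-1|=W-t_m(u)\le\sqrt{2/W}\,\|r_m\|\le8\sqrt\nu. \tag{V.2}$$

Such windows cover the complement of $\Omega$. Therefore

$$\|u-x\|^2\le8\nu+2\|r\|^2/W\le72\nu<300^2.$$

To exclude $x$, let $v=1-u$ on $\Omega$ and $v=0$ elsewhere, and put $\psi(u)=\sum_{n\in\Omega}(-1)^nv[n]$. At least $W/4$ windows contain $[-2\nu,4\nu)$, so one of them satisfies $\|r_m\|^2\le128\nu$. Apply (V.2) to the two windows adjacent to $\Omega$. It shows that $u^{(m)}$ and $(1-v)^{(m)}$ differ by at most $16\sqrt\nu$ in $\ell_1$ norm. Their autocorrelations then differ by at most $32\sqrt\nu$ at each lag.

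For $|\ell|<2\nu$ we have

$$A\big((1-v)^{(m)}\big)[\ell]=W-|\ell|-2\|v\|_1+A(v)[\ell].$$

Multiply by $(-1)^\ell$ and sum over these lags. The signs sum to $-1$, and the last term contributes $\psi(u)^2$. For the signal $x$, both $\psi$ and $\|v\|_1$ equal $2\nu$, while in general $0\le\|v\|_1\le4\nu$. Subtracting the identity for $x$ from that for $u$ gives

$$|\psi(u)^2-4\nu^2|\le4\nu+4\nu\cdot32\sqrt\nu+\sqrt{4\nu}\sqrt{128\nu}<4251\nu<4\nu^2 .$$

So $\psi$ has no zero on $\mathcal C$. Since $\psi(y)=-2\nu$ and $\psi(x)=2\nu$, we conclude that $x\notin\mathcal C$. ∎

### C. Proof of Theorem IV.3

From now on, $\lesssim$ hides a constant that depends only on $\kappa$. We use three elementary estimates.

First, let $\Omega,\Omega'$ be intervals of length at most $W$ that share an interval of length at least $W/4$. Suppose that $\|(u-\gamma x)_\Omega\|\le\eta$ and $\|(u-\gamma'x)_{\Omega'}\|\le\eta'$. Property (c) and the triangle inequality give

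$$\sqrt W\,|\gamma-\gamma'|+\|(u-\gamma x)_{\Omega\cup\Omega'}\|\lesssim\eta+\eta'. \tag{V.3}$$

Second, a sequence $\gamma$ on $\mathbb Z_{N/L}$ with mean $\gamma_{\rm av}$ satisfies

$$\|\gamma-\gamma_{\rm av}\|\lesssim\frac NW\max_{0\le s\le W/(2L)}\|\gamma_{\cdot+s}-\gamma\|. \tag{V.4}$$

Indeed, the constant sequence $\gamma_{\rm av}$ is the average of all shifts of $\gamma$. Each shift is a composition of $O(N/W)$ shifts of size at most $W/(2L)$.

Third, for any vectors $u$ and $w$,

$$d(u,w)\le2\operatorname{dist}(u,\mathbb Cw)+\big|\|u\|-\|w\|\big|. \tag{V.5}$$

This follows from $d(u,w)\le\|u-\gamma w\|+\big|\|\gamma w\|-\|w\|\big|$, which holds for all $\gamma\in\mathbb C$.

Let $V_b^\pm(x)$ denote the range of $S_b^\pm(x)$. The intersection of these two spaces is stable in the following sense.

**Lemma V.1.** If $x$ has property (b), then every $u\in\mathbb C^J$ satisfies

$$\operatorname{dist}(u,\mathbb Cx_{J_b})\le(1+\kappa^2)\big(\operatorname{dist}(u,V_b^+(x))+\operatorname{dist}(u,V_b^-(x))\big).$$

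*Proof:* Write the projections of $u$ on the two spaces as $S_ba^+$ and $S_ba^-$, where $a^\pm$ is supported on the columns of $S_b^\pm$. Let $\eta$ be the sum of the two distances. Then $\|a^+-a^-\|\le\kappa\eta/\sqrt W$. The supports meet only at the column $s_0$. Hence the part of $a^+$ off that column has norm at most $\kappa\eta/\sqrt W$, and its image under $S_b$ has norm at most $\kappa^2\eta$. ∎

By property (a), the coordinate vector of $s_0$ has a preimage $\phi_b^\pm$ under $B_b^\pm(x)$ of norm at most $\kappa/\sqrt K$. By (III.3),

$$M_b^\pm(\mathcal Y(x))\,\phi_b^\pm=x_{J_b},\qquad\|\phi_b^\pm\|\le\kappa/\sqrt K. \tag{V.6}$$

We now prove the theorem. The formula for regularized least squares gives

$$Q(u):=-u^*X_0u=\sum_{b,\pm}\ \min_\phi\Big(\|u_{J_b}-M_b^\pm(Y)\phi\|^2+\lambda^2\|\phi\|^2\Big).$$

Each column of $M_b^\pm(E)$ has norm at most $2\varepsilon$, so $\|M_b^\pm(E)\|\le\lambda$. Inserting (V.6) in the minimum gives

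$$Q(x)\le16\kappa^2NT\varepsilon^2/L.$$

On the other hand, for all $u$ and $\phi$,

$$\operatorname{dist}(u_{J_b},V_b^\pm(x))\le\|u_{J_b}-M_b^\pm(Y)\phi\|+\lambda\|\phi\|.$$

Let $u$ be the eigenvector in Algorithm 1, scaled so that $\|u\|=\|x\|$. Then $Q(u)\le Q(x)$. By Lemma V.1, there are scalars $\gamma_b$ such that the errors $\eta_b=\|(u-\gamma_bx)_{J_b}\|$ satisfy

$$\|\eta\|^2\lesssim Q(u)\lesssim NT\varepsilon^2/L .$$

For $0\le s\le W/(2L)$, the intervals $J_b$ and $J_{b+s}$ share at least $W/4$ points. So (V.3) and (V.4) give $\sqrt W\|\gamma-\gamma_{\rm av}\|\lesssim(N/W)\|\eta\|$. Each index lies in at least $W/(2L)$ of the intervals $J_b$. Together with (V.5), this yields

$$d^2(u,x)\le4\|u-\gamma_{\rm av}x\|^2\lesssim\frac LW\Big(\|\eta\|^2+W\|\gamma-\gamma_{\rm av}\|^2\Big)\lesssim\frac{N^3T}{W^3}\varepsilon^2 .$$

It remains to account for the scaling. The norm defined by $\|v\|_*^2=\frac LW\sum_m\|v^{(m)}\|^2$ is within a factor $2$ of the Euclidean norm. Step 3 ensures that $\big|\|x_0\|_*^2-\|x\|_*^2\big|\le N\varepsilon/W$, and property (c) gives $\|x\|^2\gtrsim N$. Since $x_0$ is a non-negative multiple of $u$,

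$$\|x_0-u\|_*=\big|\|x_0\|_*-\|u\|_*\big|\lesssim\sqrt N\varepsilon/W+d(u,x).$$

The theorem follows. ∎

### D. Proof of Theorem IV.4

We measure the error separately in each window. Put

$$d_m=d(z^{(m)},x^{(m)}),\qquad D_m=\max\{d_{m'}:I_{m'}\cap I_m\ne\emptyset\}.$$

**Lemma V.2.** Let $x$ be $\kappa$-regular. There is $\rho_0>0$, depending only on $\kappa$, such that every $z$ with $\max_md_m\le\rho_0$ satisfies

$$\sum_mD_m^2\lesssim T\|r\|^2,\qquad\max_mD_m^2\lesssim\frac{LT}W\|r\|^2 .$$

*Proof:* See Appendix A.

Below, we first take $\rho_0$ small in terms of $\kappa$, and then $c$ small in terms of $\kappa$ and $\rho_0$. We may assume that $\|x_0-x\|=d(x_0,x)$.

*Step 1: the iterates stay locally close to $x$.* Let $\mathcal U=\{z:\max_md_m\le\rho_0\}$. On $\mathcal U$, property (c), (II.1) and (II.2) give $\|z^{(m)}\|_1\lesssim W$ and $\|r_m\|\lesssim Wd_m$. Hence the Hessian obeys

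$$\nabla^2f(z)[v,v]=\|\mathcal Y'(z)v\|^2+2\langle r-E,\mathcal Y(v)\rangle\lesssim W^2\sum_m\|v^{(m)}\|^2\lesssim\frac{W^3}L\|v\|^2 .$$

At the initial point, $\max_md_m\le\rho_0/2$ and

$$\|r(x_0)\|\lesssim\sqrt{W^3/L}\;d(x_0,x). \tag{V.7}$$

Join consecutive iterates by line segments. As long as this path remains in $\mathcal U$, the choice of $\mu$ makes $f$ non-increasing along it. Therefore

$$\|r\|\le\|r(x_0)\|+2\|E\|\lesssim\frac{c}{T\sqrt L}. \tag{V.8}$$

Lemma V.2 then gives $\max_md_m\le\rho_0/2$. By continuity, the path never leaves $\mathcal U$. Thus (V.8) holds on the whole path, and

$$f(x_{k+1})\le f(x_k)-\tfrac\mu2\|\nabla f(x_k)\|^2. \tag{V.9}$$

*Step 2: the local phases do not wind.* On $\mathcal U$ we have $d_m<\|x^{(m)}\|$, so $(x^{(m)})^*z^{(m)}\neq0$. The phase $e^{i\theta_m}$ of this number attains $d_m$. Choose the real numbers $\theta_m$ continuously along the path, with $|\theta_m|\le1/2$ at $x_0$.

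If $I_m$ and $I_{m'}$ intersect, a window midway between them shares at least $W/4$ points with each. By (V.3), $|e^{i\theta_m}-e^{i\theta_{m'}}|\lesssim D_m/\sqrt W$. For small $\rho_0$, the difference $\theta_m-\theta_{m'}$ can therefore never reach $\pm\pi$. It follows that

$$|\theta_m-\theta_{m'}|\lesssim D_m/\sqrt W\qquad\text{whenever }I_m\cap I_{m'}\neq\emptyset. \tag{V.10}$$

*Step 3: a test direction.* Fix $z$ on the path. After multiplying $x$ by a global phase, we may assume that the $\theta_m$ have mean zero. Put

$$h_m=z-e^{i\theta_m}x,\qquad v_m=h_m+i\theta_mz .$$

Define $v[n]$ as the average of $v_m[n]$ over all $m$ with $n\in I_m$. By (V.4) and (V.10), $W\|\theta\|^2\lesssim(N/W)^2\sum_mD_m^2$. Convexity and Lemma V.2 then give

$$\|v\|^2+\|z-x\|^2\lesssim\frac LW\sum_m\big(d_m^2+W\theta_m^2\big)\lesssim\frac{\|r\|^2}{\sigma^2},\qquad\sigma^2:=\frac{W^3}{N^2LT}. \tag{V.11}$$

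The vectors $v_m$ agree to second order on overlapping windows. Indeed, with $\delta=\theta_{m'}-\theta_m$,

$$v_{m'}-v_m=e^{i\theta_m}(1+i\delta-e^{i\delta})\,x+i\delta\,h_m .$$

By (V.10), for $n\in I_m$,

$$|v[n]-v_m[n]|\lesssim \frac{D_m^2}{W}|x[n]|+\frac{D_m}{\sqrt W}|h_m[n]|.$$

Hence $\|(v-v_m)^{(m)}\|\lesssim D_m^2/\sqrt W$. Both identities in (II.1) now give

$$A'(z^{(m)})v^{(m)}=r_m+A(h_m^{(m)})+A'(z^{(m)})(v-v_m)^{(m)}.$$

By (II.2), the last two terms have norm $\lesssim\sqrt WD_m^2$. Sum their squares over $m$ and apply both parts of Lemma V.2. This gives $\|\mathcal Y'(z)v-r\|\lesssim T\sqrt L\,\|r\|^2$. For small $c$, (V.8) implies

$$\|\mathcal Y'(z)v-r\|\le\|r\|/4. \tag{V.12}$$

*Step 4: convergence.* Put $\tilde r=r-E$, so that $f=\frac12\|\tilde r\|^2$. Suppose that $\|\tilde r\|\ge3\|E\|$. Then $\|r\|\le\frac43\|\tilde r\|$, and (V.12) gives $\|\mathcal Y'(z)v-\tilde r\|\le\frac23\|\tilde r\|$. Therefore

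$$\langle\nabla f(z),v\rangle=\langle\tilde r,\mathcal Y'(z)v\rangle\ge\|\tilde r\|^2/3 .$$

With (V.11), this shows that $\|\nabla f(z)\|\gtrsim\sigma\|\tilde r\|$. By (V.9),

$$\|\tilde r(x_k)\|\le\max\big\{(1-c\mu\sigma^2)^k\|\tilde r(x_0)\|,\ 3\|E\|\big\}.$$

Finally, $\mu\sigma^2=\mu_0/(N^2T)$, and $d(x_k,x)\lesssim\|r(x_k)\|/\sigma$ by (V.11). Together with (V.7), these prove (IV.1). ∎

### E. Proof of Corollary IV.6

Part 1 follows from the first part of Proposition IV.5 and Theorem IV.3 with $\varepsilon=0$.

For the other parts, work on the event that $x$ is $3$-regular, and note that $\|E\|\le\sqrt{N/L}\,\varepsilon$. In part 2, Theorem IV.3 gives $d(x_0,x)\lesssim c/(TW^{3/2})$, and we also have $\|E\|\le c/(T\sqrt L)$. So Theorem IV.4 applies when $c$ is small.

In part 3, taking real parts does not increase the noise, and clipping does not increase the error. For small $c$ we obtain $d(x_0,x)\le1/2$ and $\|E\|\le\sqrt\alpha/32$. Now apply Theorem IV.1 with $\rho=1/2$, $\alpha=\lfloor W/L\rfloor\ge44$ and $\beta=4W^2\lceil W/L\rceil$. ∎

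## VI. Discussion

For sign signals, the worst-case basin of the algorithm of [1] has radius of order one. Theorem IV.2 shows that the larger basins seen in the experiments of [1] cannot hold for all such signals. For $L>1$, the band of $xx^*$ is not determined linearly. Nevertheless, the ranges of two data matrices determine each segment of a generic signal, and this suffices to initialize gradient descent.

Several questions remain. Algorithm 1 relies on the rectangular shape of the window, and we do not analyze the interpolation heuristic of [1]. The constant $44$, the radius in Theorem IV.4 and the noise levels in Corollary IV.6 are not claimed to be sharp. When $W/L$ is bounded, we prove exact recovery but have no quantitative bound on $\kappa$. Such a bound would give stable recovery from $O(N)$ measurements with this window.

## References

[1] T. Bendory, Y. C. Eldar and N. Boumal, "Non-convex phase retrieval from STFT measurements," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, pp. 467–484, 2018.

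[2] M. A. Iwen, B. Preskitt, R. Saab and A. Viswanathan, "Phase retrieval from local measurements: Improved robustness via eigenvector-based angular synchronization," *Appl. Comput. Harmon. Anal.*, vol. 48, no. 1, pp. 415–444, 2020.

[3] K. Jaganathan, Y. C. Eldar and B. Hassibi, "STFT phase retrieval: Uniqueness guarantees and recovery algorithms," *IEEE J. Sel. Topics Signal Process.*, vol. 10, no. 4, pp. 770–781, 2016.

[4] T. Bendory, C. Cheng and D. Edidin, "Near-optimal bounds for signal recovery from blind phaseless periodic short-time Fourier transform," arXiv:2112.02836.

[5] S. H. Nawab, T. F. Quatieri and J. S. Lim, "Signal reconstruction from short-time Fourier transform magnitude," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, no. 4, pp. 986–998, 1983.

[6] M. Perlmutter, S. Merhi, A. Viswanathan and M. Iwen, "Inverting spectrogram measurements via aliased Wigner distribution deconvolution and angular synchronization," arXiv:1907.10773.

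[7] B. Preskitt and R. Saab, "Admissible measurements and robust algorithms for ptychography," arXiv:1910.03027.

[8] E. J. Candès, X. Li and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, pp. 1985–2007, 2015.

[9] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: Optimal sampling rate," arXiv:2608.02450.

[10] J.-F. Cai, Z. Jin, T. Wu and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825.

[11] R. Xu et al., "Accelerated Wirtinger flow: A fast algorithm for ptychography," preprint, 2018.

[12] O. Melnyk, "Convergence properties of gradient methods for blind ptychography," arXiv:2306.08750.

[13] W. H. Wong, Y. Lou, S. Marchesini and T. Zeng, "One-dimensional phase retrieval: Regularization, box relaxation and uniqueness," arXiv:1904.10157.

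[14] H. Liu and G. Xu, "Closed-form blind symbol estimation in digital communications," *IEEE Trans. Signal Process.*, vol. 43, no. 11, 1995.

[15] A.-J. van der Veen, S. Talwar and A. Paulraj, "A subspace approach to blind space-time signal processing for wireless communication systems," *IEEE Trans. Signal Process.*, vol. 45, no. 1, 1997.

[16] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, no. 4, 1963.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[18] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electron. Commun. Probab.*, vol. 20, 2015. Numbering as in arXiv:1409.8457.

[19] T. Tao, *Topics in Random Matrix Theory*. American Mathematical Society, 2012.

## Appendix

### A. Proof of Lemma V.2

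The matrix $S_b$ involves only samples in $I_{b-2K}\cup I_{b+2K}$. These two windows share $W-2T\ge W/2$ points. By (V.3), there is a phase $\theta$ such that $z-e^{i\theta}x$ has norm $\lesssim\rho_0$ on their union. Since $S_b$ has fewer than $W$ columns,

$$\|S_b(z)-S_b(e^{i\theta}x)\|\lesssim\rho_0\sqrt W .$$

The matrices $S_b(e^{i\theta}x)$ and $S_b(x)$ have the same singular values. For small $\rho_0$, the signal $z$ therefore has property (b) with $2\kappa$ in place of $\kappa$.

By (V.6),

$$x_{J_b}=M_b^\pm(\mathcal Y(z))\phi_b^\pm-M_b^\pm(r)\phi_b^\pm,$$

and the first term lies in $V_b^\pm(z)$. Summing over $b$, one column at a time, gives $\sum_b\|M_b^\pm(r)\|^2\le4KT\|r\|^2$. Lemma V.1, applied to $z$, now yields

$$\sum_b\operatorname{dist}^2(x_{J_b},\mathbb Cz_{J_b})\lesssim T\|r\|^2 .$$

The norms of $x_{J_b}$ and $z_{J_b}$ are comparable by property (b). Hence the same bound holds with $x$ and $z$ exchanged on the left.

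Next, $I_m=J_{m-K}\cup J_{m+K}$, and these two intervals share $W-2T$ points. Also,

$$\big|\|z^{(m)}\|-\|x^{(m)}\|\big|\le|r_m[0]|/\|x^{(m)}\|.$$

So (V.3) and (V.5) give $\sum_md_m^2\lesssim T\|r\|^2$.

Finally, for $0\le j\le W/(4L)$, (V.3) shows that $d_m\lesssim d_{m-j}+d_{m+j}$. Square this, average over $j$, and take the maximum over intersecting windows:

$$D_m^2\lesssim\frac LW\sum_{|j|\le2W/L}d_{m+j}^2 .$$

Summing over $m$ proves the first claim. Each window occurs at most three times on the right, which proves the second. ∎

### B. Proof of Proposition IV.5

By translation it suffices to study $b=0$. Fix a sign, and write $B=B_0^\pm$ and $S=S_0$. Let $B_{[m]}$ consist of the columns of $B$ with $p+p'=2mL$. It depends on the $2L$ samples $x[mL+j]$ and $x[mL+W+j]$, $0\le j<L$. By (III.1), all these samples are distinct as $m$ varies. Each $p$, and each $p'$, occurs in exactly $K$ columns, which belong to consecutive values of $m$.

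*Part 1.* Property (c) holds for some $\kappa$ when no entry of $x$ vanishes. The determinants of $BB^*$ and $S^*S$ are polynomials in the real and imaginary parts of $x$. For each of them, it suffices to find one real signal at which it is non-zero.

For $B$, let exactly one of the $2L$ samples in $B_{[m]}$ be non-zero. According to the residue of $m$ modulo $4$, choose it to be

$$x[mL],\qquad x[mL+L-1],\qquad x[mL+W]\qquad\text{or}\qquad x[mL+W+L-1].$$

Since $K\ge4$, the columns of $B$ include non-zero multiples of the coordinate vectors of $s_p$, $s_{p+L-1}$, $s'_{p'}$ and $s'_{p'+L-1}$, for all $p$ and $p'$. These are all the coordinate vectors, so $B$ is surjective.

For $S$, let $x$ be the unit impulse at $n_0=T/2+R$. Then $s_a$ and $s'_a$ are the unit vectors at $n_0-a$ and $W-n_0+a$. Since $W\ge T+4R$, these positions are distinct and lie in $J$. So $S$ is injective.

*Part 2.* In this part, constants depend only on the law of the entries. We use two published inequalities.

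- For independent Hermitian random matrices $Z_m$, every real $t$ and every $\theta>0$ [17, Theorem 3.6],
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_mZ_m\Big)\ge t\Big\}\le e^{-\theta t}\operatorname{tr}\exp\Big(\sum_m\log\mathbb Ee^{\theta Z_m}\Big). \tag{B.1}$$
- The vector $\chi=(\Re x,\Im x)$ satisfies dimension-free sub-Gaussian concentration for convex Lipschitz functions [19, Theorems 2.1.12 and 2.1.13]. Hence, by [18, Theorem 2.3], for every real matrix $H$ and $t>0$,
$$\mathbb P\{|\chi^\top H\chi-\mathbb E\chi^\top H\chi|\ge t\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|H\|^2},\frac t{\|H\|_{\rm op}}\Big\}\Big). \tag{B.2}$$

*Property (a).* Give the row of $B$ that corresponds to $s_a$ the weight

$$w_a=\#\{p\in P_\pm:0\le a-p<L\}.$$

Define the weight $w'_a$ of the row $s'_a$ in the same way from $P'_\pm$. Let $\Lambda\succeq I$ be the diagonal matrix of these weights. For each $p$, either $w_{p+j}\ge j+1$ for all $0\le j<L$, or $w_{p+j}\ge L-j$ for all such $j$. Hence $\sum_j1/w_{p+j}\le\log(eL)$, and likewise for $w'$.

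By (III.2), we can write

$$\Lambda^{-1/2}B_{[m]}=\sum_{j=1}^{2L}\zeta_jU_j.$$

The $\zeta_j$ are independent, centered and of variance one. Each $\Lambda^{1/2}U_j$ is a $0$–$1$ matrix with one $1$ in each column and at most one in each row. Put $\Sigma_m=\sum_jU_jU_j^*$. Counting entries gives

$$\Sigma_m\preceq I,\qquad\sum_m\Sigma_m=KI,\qquad\sum_jU_j^*U_j\preceq2\log(eL)\,I .$$

The matrices $G_m=\Lambda^{-1/2}B_{[m]}B_{[m]}^*\Lambda^{-1/2}$ are independent and positive semidefinite, with mean $\Sigma_m$. For a fixed vector $y$,

$$(G_m-\Sigma_m)y=\sum_{j,l}(\zeta_j\overline{\zeta_l}-\delta_{jl})\,U_jU_l^*y .$$

Terms that belong to different unordered pairs $\{j,l\}$ are uncorrelated. Therefore

$$\mathbb E\|G_my\|^2\le\|\Sigma_my\|^2+(2+\mathbb E|x[0]|^4)\sum_{j,l}\|U_jU_l^*y\|^2\le\omega\,y^*\Sigma_my,$$

where $\omega=C\log(eL)$.

Take $\theta=1/(2\omega)$. Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, we get $\mathbb Ee^{-\theta G_m}\preceq I-\frac34\theta\Sigma_m$. Hence $\log\mathbb Ee^{-\theta G_m}\preceq-\frac34\theta\Sigma_m$. Applying (B.1) with $Z_m=-G_m$ and $t=-K/2$ gives

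$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_mG_m\Big)\le K/2\Big\}\le2R\,e^{-K/(8\omega)}.$$

For large $C_0$, this is at most $N^{-15}$. Outside this event, $BB^*\succeq\frac K2\Lambda\succeq\frac K2I$.

*Property (b).* The operator norm of a Toeplitz matrix is at most the supremum of its symbol, the trigonometric polynomial whose coefficients are its diagonals. For matrices with sides at most $2R$, Bernstein's inequality bounds this supremum by twice the maximum over $O(R)$ equally spaced frequencies. The same holds for Hankel matrices, after reversing the order of the columns.

Put $\xi[n]=x[n]$ and $\xi'[n]=\overline{x[W-n]}$ for $n\in J$, and extend both sequences by zero to $\mathbb Z$. Let $\tilde S$ have rows indexed by $\mathbb Z$ and columns $\xi[\,\cdot+a]$ and $\xi'[\,\cdot-a]$, for $|a|<R$. Then $\tilde S^*\tilde S$ consists of four Toeplitz or Hankel blocks, with symbols of the form

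$$\sum_{|l|<2R}e^{il\varphi}\sum_n\overline{\zeta[n]}\,\zeta'[n+l],\qquad\zeta,\zeta'\in\{\xi,\xi'\}.$$

The real and imaginary parts of each symbol are quadratic forms in $\chi$, with operator norm $O(R)$ and squared Frobenius norm $O(RW)$. For the diagonal blocks, the mean is $|J|$. For the other two, the mean has modulus at most $4R$, because for each $l$ at most one term involves the same sample twice. By (B.2) and a union bound over the frequencies, with probability at least $1-N^{-15}$,

$$\big\|\tilde S^*\tilde S-|J|I\big\|_{\rm op}\le C\big(\sqrt{RW\log N}+R\log N\big).$$

Pad $S$ with zero rows. It then agrees with $\tilde S$ outside two groups of at most $2R$ consecutive rows, one at each end of $J$. On those rows, each of the two matrices consists of four Toeplitz or Hankel blocks with sides at most $2R$. At a fixed frequency, the symbol of such a block is a sum of at most $4R$ independent centered sub-Gaussian variables.

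With probability at least $1-N^{-15}$, all these blocks therefore have operator norm at most $C\sqrt{R\log N}$. On that event,

$$\|S^*S-\tilde S^*\tilde S\|_{\rm op}\le CR\log N.$$

For large $C_0$ we conclude that $\|S^*S-|J|I\|_{\rm op}\le W/2$. Since $4W/5\le|J|\le W$, property (b) holds with $\kappa=3$.

*Property (c).* For each relevant interval $\Omega$, (B.2) gives $\big|\|x_\Omega\|^2-|\Omega|\big|\le W/8$ with probability at least $1-N^{-15}$. This implies (c) with $\kappa=3$.

A union bound over $b$, the two signs and the intervals $\Omega$ completes the proof. ∎
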